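# On the uniform central limit theorem and smoothed density estimation for rough stationary Gaussian processes

Claude

*Autonomous unpublished manuscript*

A real stationary Gaussian process is observed on $[0,T]$. Its covariance is assumed integrable, with mean square increments $O(|t|^\alpha)$ for some $\alpha<2$. Its spectral density is assumed to be bounded below near the origin and, in an averaged sense, by a multiple of $|\lambda|^{-1-\alpha}$ at infinity. It is shown that the empirical process indexed by a countable class of functions or measures converges uniformly if and only if its Gaussian limit is tight on that class. No entropy, envelope, mixing or Markov assumption is made. For estimation of the marginal density this gives a limit law in the supremum norm at the rate $T^{-1/2}$, and confidence bands. If only a power of the covariance is integrable, the equivalence holds after removal of finitely many Hermite terms. It fails for Gaussian processes with integrable covariance and a finite spectral moment of order greater than two.

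density estimation * stationary Gaussian processes * Donsker classes * local time

## 1. Introduction

Castellana and Leadbetter [8] found that the marginal density of a continuously observed stationary process can be estimated with variance of order $1/T$ if the paths are irregular enough. Their main example is a Gaussian process with integrable covariance $r$ and $1-r(t)\sim C|t|^\alpha$, $\alpha<2$. This result concerns a fixed point, and their asymptotic normality theorem also requires strong mixing and a bandwidth which is not too small. Bosq [5] obtained almost sure uniform rates with logarithmic factors, and Bosq and Davydov [6] explained the full rate through local time.

The question studied here is how far the full rate extends: in which norms is the estimation error, multiplied by $\sqrt T$, asymptotically Gaussian? A norm is a supremum over a class $\mathcal F$ of linear functionals. An obvious necessary condition is that the Gaussian limit be tight on $\mathcal F$, that is, that $\mathcal F$ be *pregaussian*. For independent observations this is not sufficient. Van der Vaart and van Zanten [18] proved that it is sufficient for one-dimensional diffusions with finite speed measure (see also [1] for kernel estimators). Among stationary Gaussian processes their theorem covers only the Ornstein–Uhlenbeck process. For functions of Gaussian sequences, uniform limit theorems are known for distribution functions [9, 10] and under entropy conditions [2].

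We show that the pregaussian condition is sufficient throughout the range $0<\alpha<2$. The assumptions are integrability of $r$, the bound $1-r(t)\le C|t|^\alpha$, a matching lower bound on the spectrum, and nondegeneracy of the limit (Theorem 4.1). The spectral lower bound is an addition to the assumptions of [8], and we do not claim that it is the weakest possible. It allows processes which are not strongly mixing. Long range dependence is also allowed if finitely many Hermite terms are subtracted. The theorem follows from a finite-sample inequality, which bounds the supremum of the empirical process by that of a Gaussian process, with a constant independent of both $T$ and the class (Theorem 4.2).

The general plan is taken from [18]: find a martingale, bound its quadratic variation through the ratio of an occupation density to its mean, and apply the majorizing measure theorem. There the martingale comes from the Markov property. Here it is obtained by revealing the area under the spectral density in horizontal layers. These are the layers of Kolmogorov's reverse water-filling formula [12], and martingales built from a decomposition of a covariance are familiar in renormalization (cf. [3]). Most of the work lies in bounding the quadratic variation without any loss, up to the extreme levels reached by the process.

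Section 2 gives the assumptions and the known results needed. The martingale is constructed in Section 3, and the main theorems are proved in Section 4. Section 5 treats density estimators and confidence bands, and shows that the main theorem fails for smooth processes.

## 2. Notation and preliminary results

Let $\{X_t\}$ be a real stationary Gaussian process with zero mean, unit variance and covariance $r(t)=\int\cos(\lambda t)s(\lambda)\,d\lambda$, where the spectral density $s$ is even. Put

$$D(u)=\int\min\{s(\lambda),u\}\,d\lambda,\qquad u\ge0 .$$

This function increases continuously from $0$ to $1$. Except in Theorem 5.4 we assume that, for some $0<\alpha<2$ and some integer $m\ge1$,

(i) $\int|r(t)|^m\,dt<\infty$;

(ii) $1-r(t)\le C|t|^\alpha$;

(iii) $D(u)\ge c\,u^{\alpha/(1+\alpha)}$ for all small $u$.

Here and below $c,C$ are positive constants which may change from line to line and never depend on $T\ge1$. We write $a=1/\alpha$, so that $a>\frac12$, and $\langle y\rangle=(1+y^2)^{1/2}$. By (ii) the paths may be taken continuous.

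For $k\ge m$ let $\sigma_k^2=\int r(t)^k\,dt$. This is $2\pi$ times the value at $0$ of the continuous version of the convolution power $s^{*k}$. Call the process *nondegenerate* if $\sigma_k>0$ for all $k\ge m$. This holds if $r\ge0$, or if $s$ is bounded away from zero near the origin.

**Example.** Condition (ii) holds if $s(\lambda)=O(|\lambda|^{-1-\alpha})$ at infinity. Condition (iii) holds if $s(\lambda)\ge c|\lambda|^{-1-\alpha}$ on a set of positive lower density, since then $s\ge u$ on a set of measure at least $c'u^{-1/(1+\alpha)}$. Thus the covariances $\exp(-|t|^\alpha)$ and the Matérn covariances of smoothness less than one are included, with $m=1$. The fractional Ornstein–Uhlenbeck process with Hurst index $H$ satisfies (i)–(iii) with $\alpha=2H$ and any $m>1/(2-2H)$.

One may also take $s$ proportional to $(1+\lambda^2)^{-(1+\alpha)/2}$ times a smooth even factor which vanishes for $2\le|\lambda|\le3$ and equals one outside $1\le|\lambda|\le4$. This process is nondegenerate and satisfies (i)–(iii) with $m=1$. Because of the gap in its spectrum it is determined by its remote past, and so is not strongly mixing.

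Let $\phi$ be the standard normal density and $h_k$ the Hermite polynomials, orthonormal for $\langle g,w\rangle=\int gw\phi$. For a formal series $g=\sum g_kh_k$ put

$$\|g\|_\theta^2=\sum_{k\ge0}(k+1)^\theta g_k^2,\qquad \mathbb H=\{g:\|g\|_{-a}<\infty\}.$$

The space $\mathbb H$ contains $L_2(\phi)$. It also contains every finite signed measure $\mu$, with coefficients $\int h_k\phi\,d\mu$ (see (5.1)). Clearly $|\langle g,w\rangle|\le\|g\|_{-a}\|w\|_a$. We shall use the relations

$$h_k'=\sqrt k\,h_{k-1},\qquad yh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}. \tag{2.1}$$

By the first, for an integer $j\ge0$ the quantity $\|w\|_j^2$ is equivalent to $\sum_{i\le j}\int (w^{(i)})^2\phi$.

Three known results are needed. The first is the continuous parameter Breuer–Major theorem ([7], [14, Theorem 3.2]).

**Lemma 2.1.** *If $g=\sum_{k\ge m}g_kh_k$ is a polynomial, then $T^{-1/2}\int_0^Tg(X_t)\,dt$ converges in law to the centered normal distribution with variance $\sum\sigma_k^2g_k^2$.*

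The second follows from Pickands' theorem [13, Chapter 12], on using (ii) and Slepian's lemma to compare $r$ with $\exp(-C'|t|^\alpha)$ on a short interval.

**Lemma 2.2.** *For $T\ge 1$ and $z\ge1$, $\;P\{\max_{[0,T]}|X_t|>z\}\le CTz^{2a-1}\phi(z)$.*

The third is the comparison form of Talagrand's majorizing measure theorem [16, Chapter 2].

**Lemma 2.3.** *Let $\Gamma$ be a centered Gaussian process on a finite set, with $d(g,g')^2=E(\Gamma_g-\Gamma_{g'})^2$. Let $U$ be a process on the same set with*

$$P\{|U_g-U_{g'}|>z\,d(g,g')\}\le2e^{-z^2/2}$$

*for all $g,g'$ and $z>0$. Then $E\max|U_g-U_{g'}|\le C\,E\max\Gamma_g$, where $C$ is universal.*

A countable class $\mathcal F$ is *pregaussian* for a centered Gaussian process $\Gamma$ if $\Gamma$ has a tight law in $\ell^\infty(\mathcal F)$. Equivalently, $\mathcal F$ is totally bounded for the distance $d$ above, and $E\sup_{d(g,g')<\eta}|\Gamma_g-\Gamma_{g'}|\to0$ as $\eta\to0$ (cf. [19, Section 1.5]).

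## 3. A martingale in the spectral level

Fix $0<\gamma<\min(1,a-\frac12)$, a power of two $q>1/\gamma$, and an integer $n>a$. Put $\rho=e^{-10m}/(4q)$ and define $u_0$ by $D(u_0)=1-\rho$. By (iii) the intervals

$$I_l=\{u\in(0,u_0]:2^{-l-1}<D(u)\le2^{-l}\},\qquad l\ge0,$$

have lengths

$$|I_l|\le C2^{-l(1+a)}. \tag{3.1}$$

Let $B$ be a white noise on $\mathbb R\times(0,\infty)$, and let

$$X_t^u=\iint_{u<v<s(\lambda)}(\cos\lambda t+\sin\lambda t)\,B(d\lambda,dv),\qquad 0\le u\le u_0 .$$

Since $s$ is even, $X^u$ is stationary with spectral density $(s-u)_+$, and we may take $X=X^0$. Kolmogorov's criterion in the variables $(t,D(u))$ gives a jointly continuous version. The difference $X_t-X_t^u$ has variance $D(u)$ and is independent of the noise above level $u$. All martingales below refer to the $\sigma$-fields generated by that noise, as $u$ *decreases* from $u_0$.

Write $\phi_D$ for the centered normal density of variance $D$, and $P_Dg=g*\phi_D$.

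**Lemma 3.1.** *Let $V(D,x)$ be a smooth solution of $\partial_DV=\frac12\partial_x^2V$ for $0<D<1$. Suppose that $V$ and its derivatives grow at most polynomially in $x$, locally uniformly in $D$. Then*

$$M_u=\int_0^T\big[V(D(u),X_t^u)-V(D(u_0),X_t^{u_0})\big]\,dt,\qquad 0<u\le u_0,$$

*is a continuous martingale whose quadratic variation satisfies*

$$[M]_u\le2\pi\int_u^{u_0}\!\!\int_0^T\big(\partial_xV(D(v),X_t^v)\big)^2\,dt\,dv. \tag{3.2}$$

*If $V=P_Dg$, with $g$ a polynomial or a smooth function of compact support, this holds also at $u=0$.*

**Proof.** By Itô's formula and the stochastic Fubini theorem, $M_u$ is the stochastic integral with respect to $B$, over $u<v<u_0$, of

$$1_{\{v<s(\lambda)\}}\int_0^T\partial_xV(D(v),X_t^v)(\cos\lambda t+\sin\lambda t)\,dt .$$

Its quadratic variation is the integral of the square of this expression. Omit the indicator and apply Plancherel's theorem in $\lambda$. □

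The initial values of these martingales will be expressed through

$$S_k=\int_0^TP_{1-\rho}h_k(X_t^{u_0})\,dt=\rho^{k/2}\int_0^Th_k(X_t^{u_0}/\sqrt\rho)\,dt .$$

Note that $S_0=T$, and that $S_k$ belongs to the $k$th Wiener chaos.

**Lemma 3.2.** *We have $ES_k^2\le C\rho^kT^{2-1/(2m)}$ for $k\ge1$, and $ES_k^2\le C\rho^kT$ for $k\ge m$.*

**Proof.** Let $r_0$ be the covariance of $X^{u_0}$, and $s_0=(s-u_0)_+$ its spectral density, which has mass $\rho$. Then $ES_k^2=\int_0^T\!\int_0^Tr_0(t-t')^k\,dt\,dt'$.

By (i), $s^{*m}$ is bounded, and hence so is $s_0^{*m}\le s^{*m}$. For $k\ge m$ this gives $ES_k^2\le2\pi T\sup s_0^{*k}\le CT\rho^{k-m}$.

Also $s_0^{*m}\in L_2$, so that $r_0\in L_{2m}$. The first bound follows from $ES_k^2\le\rho^{k-1}T\int_{-T}^T|r_0|$ and Hölder's inequality. □

For $g\in\mathbb H$ define the empirical process

$$G_T(g)=T^{-1/2}\sum_{k\ge m}g_k\int_0^Th_k(X_t)\,dt .$$

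When $m=1$ and $g\in L_2(\phi)$, this is $T^{-1/2}\int_0^T[g(X_t)-Eg(X_0)]\,dt$. For $m>1$ the Hermite terms of orders $1,\dots,m-1$ are subtracted as well. With independent standard normal $\zeta_k$, define also

$$G(g)=\sum_{k\ge m}\sigma_kg_k\zeta_k,\qquad G^*(g)=\sum_{k\ge m}(k+1)^{-a/2}g_k\zeta_k .$$

**Theorem 3.3.** *The series for $G_T(g)$ converges in mean square, with $EG_T(g)^2\le C\|g\|_{-a}^2$, and the finite-dimensional distributions of $G_T$ converge to those of $G$. Further, $\sigma_k^2\le Ck^{-a}$ for all $k\ge m$, and $\sigma_k^2\ge ck^{-a}$ for all large $k$.*

**Proof.** We have $E[(P_{D(u)}h_k)'(X_t^u)]^2=k(1-D(u))^{k-1}$. Hence Lemmas 3.1 and 3.2 and (3.1) give, for $k\ge m$,

$$EG_T(h_k)^2\le C\rho^k+Ck\sum_{l\ge0}2^{-l(1+a)}e^{-(k-1)2^{-l-1}}\le Ck^{-a}.$$

The variables $G_T(h_k)$ are orthogonal, and their variances tend to $\sigma_k^2$. This proves the two upper bounds. Finite-dimensional convergence follows from Lemma 2.1 by linearity and polynomial approximation.

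Since the spectrum is absolutely continuous, $r(t)\to0$ at infinity and $|r(t)|<1$ for $t\ne0$. Hence $\inf r>-1$, and by (i) the set $\{r<0\}$ makes an exponentially small contribution to $\int r^k$. By (ii), the interval $|t|\le ck^{-a}$ contributes at least $c'k^{-a}$. □

## 4. Uniform asymptotic normality

Call a countable class $\mathcal F\subset\mathbb H$ *Donsker* if each $G_T$ is almost surely bounded on $\mathcal F$, and $G_T$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit as $T\to\infty$. The limit is then $G$.

**Theorem 4.1.** *Assume* (i)–(iii), *and let $\mathcal F\subset\mathbb H$ be countable. If $\mathcal F$ is pregaussian for $G^*$, then it is Donsker. If the process is nondegenerate, the following are equivalent:*

(a) *$\mathcal F$ is Donsker;*

(b) *$\mathcal F$ is pregaussian for $G$;*

(c) *$\mathcal F$ is pregaussian for $G^*$.*

In the nondegenerate case the Donsker classes therefore depend on the process only through $\alpha$ and $m$. The theorem applies to $Y_t=\Phi(X_t)$, for any measurable $\Phi$, on replacing $g$ by $g\circ\Phi$. It will be deduced from the following inequality.

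**Theorem 4.2.** *Assume* (i)–(iii). *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $T\ge1$ and all countable $\mathcal F\subset\mathbb H$,*

$$P\Big\{\sup_{\mathcal F}|G_T(g)|>C_\varepsilon\,E\sup_{\mathcal F}|G^*(g)|\Big\}\le\varepsilon. \tag{4.1}$$

**Proof.** By Theorem 3.3 and monotone convergence, it is enough to consider finite classes of polynomials with $g_k=0$ for $k<m$. For such $g$ we have $EG^*(g)^2=\|g\|_{-a}^2$. We may suppose that $0\in\mathcal F$ and that $\varepsilon$ is small. Constants may now depend on $\varepsilon$, but not on $\mathcal F$.

Define $b\ge2+\sqrt{2a}$ by

$$Tb^{2a-1}\phi(b)=\varepsilon . \tag{4.2}$$

Then $b^2\le\frac52\log T+C$. By Lemma 2.2,

$$P\Big\{\max_{[0,T]}|X_t|>b-1/b\Big\}\le C_0\varepsilon, \tag{4.3}$$

where $C_0$ does not depend on $\varepsilon$. Choose a smooth function $\chi$, equal to $1$ for $|y|\le b-1/b$ and to $0$ for $|y|\ge b$, with

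$$|\chi^{(i)}(y)|\le C\langle y\rangle^i,\qquad0\le i\le n. \tag{4.4}$$

Outside the event in (4.3) we have $g(X_t)=(\chi g)(X_t)$ on $[0,T]$, and hence

$$\sqrt T\,G_T(g)=\sum_{k\ge0}\langle g,\chi h_k\rangle S_k+M(g). \tag{4.5}$$

Here the sum equals $\int_0^TP_{1-\rho}(\chi g)(X_t^{u_0})\,dt$, and $M(g)$ is the value at $u=0$ of the martingale of Lemma 3.1 with $V=P_D(\chi g)$.

Three lemmas are needed. The first deals with the sum in (4.5).

**Lemma 4.3.** *There is a random variable $Y\ge 0$, not depending on $g$, such that $EY\le C$ and the sum in* (4.5) *is at most $\sqrt T\,Y\|g\|_{-a}$ in absolute value.*

**Proof.** For $k<m$ we have $\langle g,\chi h_k\rangle=-\langle g,(1-\chi)h_k\rangle$. We may therefore take

$$\sqrt T\,Y=\sum_{k<m}\|(1-\chi)h_k\|_a|S_k|+\sum_{k\ge m}\|\chi h_k\|_a|S_k| .$$

By (2.1) and (4.4), $\|\chi h_k\|_a\le\|\chi h_k\|_n\le C(k+1)^{n/2}$. So the second sum has mean at most $C\sqrt T$, by Lemma 3.2.

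For $k<m$ and $j=0,n$,

$$\|(1-\chi)h_k\|_j^2\le C\int_{|y|>b-1/b}|y|^{2k+2j}\phi(y)\,dy\le Cb^{2k+2j-1}\phi(b).$$

Hölder's inequality and (4.2) give $\|(1-\chi)h_k\|_a^2\le Cb^{2k}/T$. The term $k=0$ is thus at most $C\sqrt T$. By Lemma 3.2, the terms $1\le k<m$ have means at most $Cb^kT^{1/2-1/(4m)}\le C\sqrt T$. □

To treat the martingale, put

$$\kappa_D(y,x)=\frac{\phi_D(y-x)}{\phi(y)},\qquad R_u(y)=\frac1T\int_0^T\kappa_{D(u)}(y,X_t^u)\,dt .$$

Thus $P_Dg(x)=\langle g,\kappa_D(\cdot,x)\rangle$, and $R_u(y)$ is a smoothed occupation density divided by its mean. In particular $ER_u(y)=1$.

We need one estimate for this kernel. Let $\xi=(y-x)/\sqrt D$ and $\eta=\sqrt D\,y-\xi$. Then $\partial_x\log\kappa_D=\xi/\sqrt D$ and $\partial_y\log\kappa_D=\eta/\sqrt D$, so that for $0<D<1$

$$(\partial_y^j\partial_x\kappa_D)^2\le C_jD^{-j-1}e^{|\xi|+|\eta|}\kappa_D^2 .$$

Also $\sqrt D|y|\le|\xi|+|\eta|$, and

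$$\kappa_D(y\pm A\sqrt D,x)=\kappa_D(y,x)\exp\{\pm A\eta-A^2(1-D)/2\}.$$

Combining these facts gives, for every $A\ge1$,

$$\phi(y)\,e^{(A-1)\sqrt D|y|}\big(\partial_y^j\partial_x\kappa_D(y,x)\big)^2\le C_{j,A}D^{-j-1}\,\nu_A(y-x)\sum_\pm\kappa_D(y\pm A\sqrt D,x). \tag{4.6}$$

Here $\nu_A(z)=\phi_D(z)e^{A|z|/\sqrt D}$, which satisfies $\int\nu_A\le C_A$ and $\nu_A\le C_AD^{-1/2}$.

Now let

$$K=\sup\big\{R_u(y):0<u\le u_0,\ |y|\le b+2\sqrt{D(u)}\big\}.$$

The next lemma is where $\alpha<2$ is essential.

**Lemma 4.4.** $EK\le C$.

**Proof.** Write $|\cdot|_p$ for the norm in $L_p(P)$. For $A\ge1$ let

$$\mathcal R_A=\{(u,y):0<u\le u_0,\ |y|\le b+1/b+A\sqrt{D(u)}\}.$$

If $(u,y)\in\mathcal R_A$, then $(v,y)\in\mathcal R_A$ for $u\le v\le u_0$.

*The initial value.* By Mehler's formula, $R_{u_0}(y)=1+T^{-1}\sum_{k\ge1}h_k(y)S_k$. Cauchy's estimate for the generating function $e^{zy-z^2/2}$ on $|z|=\sqrt k$ gives

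$$|h_k(y)|\le e^{\sqrt k|y|+k/2}\le e^{5mk+y^2/(16m)}.$$

Hypercontractivity [11, Chapter 5] gives $|S_k|_q\le q^{k/2}|S_k|_2$. If $|y|\le b+1+A$, then $y^2\le3\log T+C_A$. By Lemma 3.2 and the choice of $\rho$, therefore,

$$\Big|\sup_{|y|\le b+1+A}R_{u_0}(y)\Big|_q\le1+C_AT^{3/(16m)-1/(4m)}\sum_{k\ge1}2^{-k}\le C_A. \tag{4.7}$$

*Moments at a point.* We show by induction that, for $p=1,2,4,\dots,q$,

$$\sup_{\mathcal R_A}|R_u(y)|_p\le C_{A}\quad\text{for every }A\ge1. \tag{4.8}$$

This is clear for $p=1$. Suppose that it holds for some $p\le q/2$.

Put $\omega(y)=e^{-|y^2-b^2|/4}$. For $(v,y)\in\mathcal R_A$ and $D=D(v)$, (4.2) gives

$$\frac1{T\phi(y)}=\varepsilon^{-1}b^{2a-1}e^{(y^2-b^2)/2}\le C\,\omega(y)\langle y\rangle^{2a-1}e^{2A\sqrt D|y|}. \tag{4.9}$$

For $|y|\le b$ this follows from $b^2\le\langle y\rangle^2(1+b^2-y^2)$. For $|y|>b$ it follows from $y^2-b^2\le3+2A\sqrt D|y|$.

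Let

$$J_j(v,y)=T^{-2}\int_0^T\big(\partial_y^j\partial_x\kappa_D(y,X_t^v)\big)^2dt,\qquad j=0,1 .$$

Apply (4.6) with $2A+2$ in place of $A$, bounding $\nu_{2A+2}$ by $CD^{-1/2}$. Then use (4.9), and (4.8) on $\mathcal R_{3A+2}$. This gives

$$|J_j(v,y)|_p\le C\,\omega(y)\langle y\rangle^{2a-1}D^{-j-3/2}e^{-\sqrt D|y|},\qquad(v,y)\in\mathcal R_A. \tag{4.10}$$

Moreover, for $0\le\theta<a-\frac12$, (3.1) gives

$$\int_0^{u_0}D(v)^{-3/2-\theta}e^{-\sqrt{D(v)}|y|}\,dv\le C\sum_{l\ge0}2^{-l(a-1/2-\theta)}e^{-2^{-(l+1)/2}|y|}\le C\langle y\rangle^{1+2\theta-2a}. \tag{4.11}$$

By Lemma 3.1, $N_u(y)=R_u(y)-R_{u_0}(y)$ is a martingale with quadratic variation at most $2\pi\int_u^{u_0}J_0(v,y)\,dv$. The Burkholder–Davis–Gundy and Minkowski inequalities, with (4.10) and the case $\theta=0$ of (4.11), yield

$$|N_u(y)|_{2p}^2\le C\omega(y),\qquad(u,y)\in\mathcal R_A. \tag{4.12}$$

Together with (4.7) this proves (4.8) for $2p$. In particular (4.10) and (4.12) hold with $p=q/2$.

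*The supremum.* Divide the line into intervals $\Delta$ by the points $\pm\sqrt i$, $i=0,1,2,\dots$. An interval $\Delta$ containing $y$ has length at most $C/\langle y\rangle$. On it the functions $\omega(y)$, $\langle y\rangle$ and $e^{-\sqrt D|y|}$ vary by bounded factors. Let $\omega_\Delta$ be the maximum of $\omega$ on $\Delta$.

Suppose that $\{u\}\times\Delta\subset\mathcal R_2$, and let $y,y'\in\Delta$. The integrand with respect to $dv$ in the bound (3.2) for $N(y)-N(y')$ has $L_{q/2}$ norm at most

$$C\min\Big\{\sup_{z\in\Delta}|J_0(v,z)|_{q/2},\ |y-y'|^2\sup_{z\in\Delta}|J_1(v,z)|_{q/2}\Big\}.$$

Use (4.10), the inequality $\min(1,z)\le z^\gamma$, and (4.11) with $\theta=\gamma$. We obtain

$$|N_u(y)-N_u(y')|_q^2\le C\omega_\Delta\big(\langle y\rangle|y-y'|\big)^{2\gamma}.$$

Since $q\gamma>1$, Kolmogorov's chaining bound and (4.12) give

$$\Big|\sup_{y\in\Delta}|N_u(y)|\Big|_q\le C\omega_\Delta^{1/2}.$$

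The variable $\sup_\Delta|N_u|$ is a submartingale. By Doob's inequality, the same bound holds for its supremum over all $u$ with $\{u\}\times\Delta\subset\mathcal R_2$.

If $\Delta$ meets $\{|y|\le b+2\sqrt{D(u)}\}$, then $\{u\}\times\Delta\subset\mathcal R_2$, since $y^2$ varies by one on $\Delta$. Hence, by (4.7),

$$EK\le C+C\sum_\Delta\omega_\Delta^{1/2}\le C+C\sum_{i\ge0}e^{-|i-b^2|/8}\le C.\qquad\square$$

The single variable $K$ controls the quadratic variations of all the martingales in (4.5).

**Lemma 4.5.** *For every polynomial $g$,*

$$\int_0^{u_0}\!\!\int_0^T\big[(P_{D(u)}(\chi g))'(X_t^u)\big]^2dt\,du\le CKT\|g\|_{-a}^2. \tag{4.13}$$

**Proof.** We argue by duality, for a fixed realization. Let $\psi(u,t)$ vanish for small $u$ and satisfy $\iint\psi^2\le1$. Put

$$w_u(y)=\int_0^T\psi(u,t)\,\partial_x\kappa_{D(u)}(y,X_t^u)\,dt,\qquad W_l=\int_{I_l}\chi w_u\,du .$$

The integral of $\psi(u,t)$ against $(P_{D(u)}(\chi g))'(X_t^u)$ equals $\langle g,\sum_lW_l\rangle$. It is therefore enough to prove that $\|\sum_lW_l\|_a^2\le CKT$.

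Write $D=D(u)$. For $|y|\le b$, (4.6) with $A=2$ and the Cauchy–Schwarz inequality in $t$ give

$$\phi(y)e^{\sqrt D|y|}\,w_u^{(j)}(y)^2\le CKT\,D^{-j-1}\int_0^T\psi(u,t)^2\,\nu_2(y-X_t^u)\,dt .$$

By (4.4), $\chi^{(i)}(y)^2\le CD^{-i}e^{\sqrt D|y|}$. Leibniz' rule and integration in $y$ now give

$$\|\chi w_u\|_j^2\le CKT\,D^{-j-1}\int_0^T\psi(u,t)^2dt,\qquad j=0,n .$$

Let $\beta_l=\int_{I_l}\int_0^T\psi^2$, so that $\sum\beta_l\le1$. By the Cauchy–Schwarz inequality in $u$ and (3.1),

$$\|W_l\|_j^2\le CKT\,2^{l(j-a)}\beta_l,\qquad j=0,n. \tag{4.14}$$

Let $W_{l,k}$ be the Hermite coefficients of $W_l$. For fixed $k$ put $\tau_l=(k+1)2^{-l}$. Then

$$(k+1)^a\Big(\sum_lW_{l,k}\Big)^2\le\Big(\sum_l\frac{\tau_l^a}{1+\tau_l^n}\Big)\sum_l2^{la}(1+\tau_l^n)W_{l,k}^2 .$$

The first factor on the right is bounded in $k$, because $0<a<n$. Summing over $k$ and using (4.14), we find

$$\Big\|\sum_lW_l\Big\|_a^2\le C\sum_l2^{la}\big(\|W_l\|_0^2+2^{-ln}\|W_l\|_n^2\big)\le CKT.\qquad\square$$

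We can now complete the proof of Theorem 4.2. By Lemma 4.4 there is a constant $L$ with $P\{K>L\}\le\varepsilon$. The map $g\mapsto M(g)$ is linear. By (3.2), (4.13) and the exponential inequality for continuous martingales,

$$P\big\{K\le L,\ |M(g)-M(g')|>z\,(CLT)^{1/2}\|g-g'\|_{-a}\big\}\le2e^{-z^2/2}.$$

Apply Lemma 2.3 with $\Gamma=G^*$ and $U_g=(CLT)^{-1/2}1_{\{K\le L\}}M(g)$. It gives

$$E\Big[1_{\{K\le L\}}\max_{\mathcal F}|M(g)|\Big]\le C\sqrt T\,E\max_{\mathcal F}|G^*(g)| .$$

Also $\max_{\mathcal F}\|g\|_{-a}\le(\pi/2)^{1/2}E\max_{\mathcal F}|G^*(g)|$. Hence (4.3), (4.5), Lemma 4.3 and two applications of Markov's inequality prove (4.1) with $(C_0+3)\varepsilon$ on the right. Since $C_0$ does not depend on $\varepsilon$, the theorem follows. □

**Proof of Theorem 4.1.** Let $d$ be the distance associated with $G^*$, and let

$$\mathcal F_\eta=\{g-g':g,g'\in\mathcal F,\ d(g,g')<\eta\}.$$

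Under (c), $\mathcal F$ is totally bounded and $E\sup_{\mathcal F_\eta}|G^*|\to0$ as $\eta\to0$. By Theorem 4.2, $\sup_{\mathcal F_\eta}|G_T|\to0$ in probability, uniformly in $T\ge1$.

This supremum is monotone in $\eta$, so each $G_T$ is almost surely uniformly $d$-continuous, and hence bounded, on $\mathcal F$. The same estimate gives asymptotic equicontinuity. With Theorem 3.3 this proves (a) (cf. [19, Section 1.5]).

Clearly (a) implies (b). In the nondegenerate case, Theorem 3.3 shows that $\sigma_k^2(k+1)^a$ lies between two positive constants for all $k\ge m$. The distances associated with $G$ and $G^*$ are then equivalent, and (b) implies (c) by the Sudakov–Fernique inequality applied to $\mathcal F_\eta$. □

## 5. Density estimation

Let $e_x\in\mathbb H$ be the unit mass at $x$, with coefficients $\phi(x)h_k(x)$, and put $Z(x)=G(e_x)$. Write $C_0(\mathbb R)$ for the continuous functions vanishing at infinity, with the supremum norm. Continuity of Gaussian local times is classical under local nondeterminism [4]. The point of the next result is the limit as $T\to\infty$.

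**Theorem 5.1.** *Assume* (i)–(iii). *The measure $T^{-1}|\{t\in[0,T]:X_t\in\cdot\}|$ has almost surely a continuous density $\ell_T$. Define $Z_T$ by*

$$\ell_T(x)=\phi(x)\sum_{k<m}h_k(x)\,\frac1T\int_0^Th_k(X_t)\,dt+T^{-1/2}Z_T(x).$$

(a) *For each integer $0\le j<1/\alpha-1/2$, the function $(1+x^2)Z_T^{(j)}(x)$ converges in law in $C_0(\mathbb R)$ to $(1+x^2)Z^{(j)}(x)$.*

(b) *Let the process be nondegenerate, and let $w$ be positive and continuous. Then $Z_T/w$ converges in law in $C_0(\mathbb R)$ if and only if $Z/w\in C_0(\mathbb R)$ almost surely.*

**Proof.** We have $\phi h_k=(-1)^k\phi^{(k)}/\sqrt{k!}$. Fourier inversion and Stirling's formula give the first of the bounds

$$|\phi(x)h_k(x)|\le C(k+1)^{-1/4},\qquad|\phi(x)h_k(x)|\le Ce^{-x^2/4}, \tag{5.1}$$

and the second is Cramér's inequality for Hermite functions. Since $(\phi h_k)'=-\sqrt{k+1}\,\phi h_{k+1}$, it follows that for $0<\theta<1$

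$$|(\phi h_k)^{(j)}(x)|\le C(k+1)^{j/2-(1-\theta)/4}e^{-\theta x^2/4}.$$

Let $j<a-\frac12$, take $\theta$ small, and use this bound for $j$ and $j+1$. It shows that the map $x\mapsto(1+x^2)\partial_x^je_x$ into $\mathbb H$ is Hölder continuous, with norm $O(e^{-cx^2})$. Its range has polynomial covering numbers, and so is pregaussian for $G^*$ by Dudley's entropy bound.

Apply Theorem 4.1 to the values of this map at rational $x$, together with $0$. By the uniform continuity established in its proof, $(1+x^2)G_T(\partial_x^je_x)$ has a version in $C_0(\mathbb R)$, and this version converges in law.

The map $G_T:\mathbb H\to L_2(P)$ is bounded and linear, so it commutes with integrals of $\mathbb H$-valued functions. Hence $G_T(\partial_x^je_x)$ is the $j$th derivative of $G_T(e_x)$. For the same reason, $G_T(g)=\int g(x)G_T(e_x)\,dx$ for smooth $g$ of compact support. Using a countable determining set of such $g$, we find that $\ell_T$ exists and that $Z_T(x)=G_T(e_x)$. This proves (a).

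If $Z/w\in C_0(\mathbb R)$ almost surely, then the class consisting of $0$ and the $e_x/w(x)$, $x$ rational, is pregaussian for $G$, and $\operatorname{Var}[Z(x)/w(x)]\to0$ at infinity. The same argument then gives convergence in (b). Conversely, any limit in $C_0(\mathbb R)$ has the finite-dimensional distributions of $Z/w$. □

Since $\ell_T$ is bounded and has compact support, $G_T(g)$ is pathwise continuous in $g\in L_2(\phi)$. Countability is therefore no restriction in Theorem 4.1 for classes contained in $L_2(\phi)$. For example, by (a) the indicators of all Borel sets form a Donsker class. The unit ball of $L_2(\phi)$, which has no finite envelope, is Donsker when $\alpha<1$, since then $\sum k^{-a}<\infty$.

For $m>1$, Theorem 5.1 is a reduction principle for the density, of the kind proved in [10] for the distribution function. The effect of long range dependence is confined to $m-1$ explicit terms.

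For $m=1$ we have $Z_T=\sqrt T(\ell_T-\phi)$. Let $f_t$ be the joint density of $X_0$ and $X_t$. Mehler's formula and (5.1) give

$$|f_t(x,y)-\phi(x)\phi(y)|\le C\sum_{k\ge1}k^{-1/2}|r(t)|^k,$$

and the right side is integrable by (i) and the bound on $\sigma_{2k}^2$. Thus the hypothesis of [8, Theorem 5.2] holds, and

$$EZ(x)Z(y)=2\int_0^\infty[f_t(x,y)-\phi(x)\phi(y)]\,dt,$$

which is the limiting covariance found there.

Suppose now that the observed process is $Y_t=\Phi(X_t)$, where $\Phi$ is unknown and has a continuous positive derivative. Its marginal density $f$ can be any density which is continuous and positive on an open interval and zero elsewhere. As in [8], let

$$\hat f_T(y)=\frac1T\int_0^T\delta_T(y-Y_t)\,dt .$$

We assume that $\int\delta_T=1$, that $\sup_T\int|\delta_T|<\infty$, and that $\delta_T$ vanishes outside $[-\eta_T,\eta_T]$, where $\eta_T\to0$. No lower bound is placed on $\eta_T$. Let $J$ be a compact interval in the range of $\Phi$, and write $\Lambda=\Phi^{-1}$.

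**Theorem 5.2.** *Assume* (i)–(iii) *with $m=1$. Then $\sqrt T(\hat f_T-E\hat f_T)$ converges in law in $C(J)$ to $\Lambda'\cdot(Z\circ\Lambda)$. If $f$ is Hölder continuous of order $\beta\le 1$ near $J$ and $\sqrt T\eta_T^\beta\to0$, then $E\hat f_T$ may be replaced by $f$.*

**Proof.** Put $\tilde Z_T=\Lambda'\cdot(Z_T\circ\Lambda)$. A change of variable gives $\sqrt T(\hat f_T-E\hat f_T)=\delta_T*\tilde Z_T$. By Theorem 5.1, $\tilde Z_T$ converges in law in $C(J')$, for a slightly larger interval $J'$.

On $J$, the difference $\delta_T*\tilde Z_T-\tilde Z_T$ is at most $\int|\delta_T|$ times the modulus of continuity of $\tilde Z_T$ on $J'$ at $\eta_T$. This tends to zero in probability, by tightness. Finally, the bias is $O(\eta_T^\beta)$. □

A confidence band can be formed by the familiar device of batching, without knowledge of $r$, $\alpha$ or $\Phi$. Fix $N\ge2$ and divide $[0,T]$ into $N$ equal parts. Let $\hat f^{(1)},\dots,\hat f^{(N)}$ be the estimators computed from these parts with the same $\delta_T$. Let $(o_{ij})$ be an orthogonal $N\times N$ matrix whose first row is constant, and put

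$$V=N^{-1/2}\max_{2\le i\le N}\ \sup_{y\in J}\Big|\sum_jo_{ij}\hat f^{(j)}(y)\Big| .$$

**Theorem 5.3.** *Under all the conditions of Theorem 5.2, $V=O_P(T^{-1/2})$ and*

$$P\big\{|\hat f_T(y)-f(y)|\le V\ \text{ for all }y\in J\big\}\to1-1/N .$$

**Proof.** Consider the integrals of $h_k(X_t)$ over the $N$ parts, normalized by $(T/N)^{-1/2}$. Each lies in a fixed Wiener chaos and is asymptotically normal, and the covariance of any two different ones tends to zero. For variables in fixed chaoses, these properties imply joint convergence to independent normal variables [15].

Polynomial approximation and the tightness already proved now show that the processes $(T/N)^{1/2}(\hat f^{(j)}-f)$ converge jointly to $N$ independent copies of the limit in Theorem 5.2. Their joint law is unchanged by the matrix $(o_{ij})$, whose last $N-1$ rows sum to zero. Hence $\sup_J|\hat f_T-f|$ and the $N-1$ quantities whose maximum is $V$, all multiplied by $\sqrt T$, converge to independent and identically distributed variables.

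The limiting process is not identically zero, since $\sigma_k>0$ for large $k$ and consecutive Hermite polynomials have no common zero. Its supremum norm therefore has a continuous distribution [17]. So each of the $N$ limits is the largest with probability $1/N$. □

Finally we turn to the 'regular' case of [8], where the pointwise variance misses the full rate by at most a logarithmic factor. In spite of this, Theorem 4.1 fails. Here $G_T(g)=T^{-1/2}\int_0^T[g(X_t)-Eg(X_0)]\,dt$, and its limit $G(g)$ has variance $\int\operatorname{Cov}[g(X_0),g(X_t)]\,dt$.

**Theorem 5.4.** *In place of* (i)–(iii), *suppose that $r$ is integrable and that $\int|\lambda|^{2+\beta}s(\lambda)\,d\lambda<\infty$ for some $0<\beta\le2$. Then there is a countable class $\mathcal F\subset L_2(\phi)$, pregaussian for $G$, such that $P\{\sup_{\mathcal F}G_T(g)=\infty\}\to1$.*

**Proof.** The paths have a derivative which is locally Hölder continuous of order $\theta=\beta/3$. Fix $0<\tau<\theta/(1+\theta)$, and let $\mathcal F$ consist of the functions

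$$g_{ij}=2^{j(1-\tau)}\,1_{[(i-1)2^{-j},\,(i+1)2^{-j}]},\qquad j\ge1,\ |i|\le j2^j .$$

We have $f_t\le C/|t|$ for $|t|\le1$, and $|f_t(x,y)-\phi(x)\phi(y)|\le C|r(t)|$ for $|t|>1$. For $|t|\le2^{-j}$ bound the covariance by the variance. This gives $EG(g_{ij})^2\le Cj2^{-2j\tau}$. Hence $E\max_i|G(g_{ij})|\le Cj2^{-j\tau}$, which is summable, so that $\mathcal F$ is pregaussian.

The process is ergodic, so with probability tending to one $X'$ vanishes at some $t_0\in(0,T)$. On this event, for large $j$, the path stays within $2^{-j-1}$ of $X_{t_0}$ for a time at least $c2^{-j/(1+\theta)}$, with a random $c>0$. Thus

$$\max_i\int_0^Tg_{ij}(X_t)\,dt\ge c\,2^{j(\theta/(1+\theta)-\tau)}\to\infty\quad\text{as }j\to\infty,$$

whereas the means $Eg_{ij}(X_0)$ are bounded. □
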